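# On the asymptotic stability of proximal primal-dual dynamics with heterogeneous time-varying delays

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the sum of a differentiable convex function and multiple non-smooth convex regularizers, and we assume only that the associated Lagrangian has a saddle point. We study primal-dual dynamics based on the proximal augmented Lagrangian in which the output of each regularizer block reaches the primal variable with its own time-varying delay. We prove that the saddle points are stable, and that every trajectory converges to one of them, in two regimes. In the first, the delays are arbitrary measurable functions below an explicit bound. In the second, they are constant or vary sufficiently slowly, and they are bounded by a number smaller than a closed-form threshold $\tau^\star$. Neither bound depends on the functions in the objective. When the penalty parameters are equal, $\tau^\star$ is the exact worst-case delay margin for every choice of nonzero coupling matrices. For unequal parameters it is within a factor $\sqrt3$ of that margin, and the bound for measurable delays is always within a factor $2+\pi$.

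**Index Terms—** Asymptotic stability, composite optimization, delay margin, gradient flow dynamics, proximal augmented Lagrangian, Zames-Falb multipliers.

## I. Introduction

Composite problems with several non-smooth regularizers are usually solved by splitting, so that each regularizer is handled by a separate processor. The direct multi-block extension of ADMM can diverge [5]. The Proximal Augmented Lagrangian (PAL) [2] provides an alternative, because it is a differentiable saddle function to which Arrow-Hurwicz-Uzawa dynamics [3] can be applied.

Ozaslan, Hassan-Moghaddam, and Jovanović [1, Thm. 1] proved that these dynamics are globally asymptotically stable for any number of blocks. They require a Lipschitz continuous gradient and a compact equilibrium set. For a closely related flow, Ozaslan, Patrinos, and Jovanović [4] removed compactness, proved convergence to a point, and obtained exponential rates under structural assumptions. Both works assume that the blocks exchange information instantaneously. Without strong convexity the dynamics can have arbitrarily weakly damped oscillations, so it is not evident that a fixed positive delay can be tolerated by all convex problems.

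Delays in primal-dual methods have been treated in several ways. Scattering transformations give robustness to constant delays by modifying the communication law [6], [7]. Sufficient conditions for particular distributed flows are given in [8], and discrete-time primal-dual methods with bounded delays are analyzed under strong convexity assumptions in [9]. In congestion control, tight conditions for heterogeneous delays were derived for linearized models [10], [11], and sufficient global conditions were obtained from Lyapunov functionals [12].

In this paper, we extend [1, Thm. 1] to heterogeneous time-varying delays without modifying the algorithm and without Lipschitz or compactness assumptions. For equal penalty parameters and constant or slowly varying delays, we show that the threshold imposed by a linear oscillation is also sufficient for global convergence on every convex problem with a saddle point. To the best of our knowledge, no delay margin was previously known for PAL dynamics.

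The main step is an explicit family of noncausal multipliers that remain valid up to this threshold. The class of multipliers is due to Zames and Falb [13], and it has recently been applied to delayed momentum methods [15]. We also use the continuation method of [14], a treatment of stale gradients similar to that of [16], the IMS localization technique [17], and Opial's argument [18].

Section II formulates the problem. Section III-A states the results, Section III-B treats measurable delays, and Sections III-C and III-D treat slowly varying delays. Section III-E proves sharpness, and Section IV contains concluding remarks.

## II. Problem formulation and background

We consider
$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)+\sum_{i=1}^r g_i(T_ix). \tag{1}$$
The Euclidean norm and inner product are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$, those of $L^2(\mathbb R)$ by $\|\cdot\|$ and $(\cdot,\cdot)$, and the spectral norm by $\|\cdot\|_2$. The Sobolev space $H^1$ consists of the $L^2$ functions with derivative in $L^2$.

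The Moreau envelope of a proper, closed, convex function $g$ is $M_{\mu g}(v)=\min_z\{g(z)+|z-v|^2/(2\mu)\}$, and the minimizer is $\mathbf{prox}_{\mu g}(v)$. We use the following standard facts [19]. The gradient $\nabla M_{\mu g}=(I-\mathbf{prox}_{\mu g})/\mu$ is $1/\mu$-Lipschitz, and
$$w=\nabla M_{\mu g}(v)\iff w\in\partial g(v-\mu w).$$
The envelope $M_{\varepsilon g}$ has conjugate $g^*+\varepsilon|\cdot|^2/2$, and its own envelope with parameter $\mu$ is $M_{(\mu+\varepsilon)g}$.

The Lagrangian and, for penalty parameters $\mu_i>0$, the PAL are
$$\mathcal L(x,z;y)=f(x)+\sum_i\big(g_i(z_i)+\langle y_i,T_ix-z_i\rangle\big),$$
$$\mathcal L_\mu(x;y)=f(x)+\sum_i\Big(M_{\mu_ig_i}(T_ix+\mu_iy_i)-\tfrac{\mu_i}2|y_i|^2\Big).$$
The set $\Psi^\star$ of saddle points of $\mathcal L_\mu$ consists of the pairs $\psi^\star=(x^\star,y^\star)$ such that
$$\nabla f(x^\star)+\sum_iT_i^Ty_i^\star=0,\qquad y_i^\star\in\partial g_i(T_ix^\star).$$
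Each such $x^\star$ solves (1). We denote the optimal value by $\mathcal L^\star$.

## III. Global asymptotic stability of delayed gradient flow dynamics

### A. Dynamics and main results

Let the output $w_i$ of block $i$ arrive with delay $\tau_i(t)\in[0,\bar\tau]$:
$$\begin{aligned}
\dot x(t)&=-\nabla f(x(t))-\sum_iT_i^Tw_i(t-\tau_i(t)),\\
\dot y_i&=\mu_i(w_i-y_i),\qquad w_i=\nabla M_{\mu_ig_i}(T_ix+\mu_iy_i).
\end{aligned}\tag{2}$$
The initial condition is a continuous history of $\psi=(x,y)$ on $[-\bar\tau,0]$. For $\tau_i\equiv0$, these are the dynamics of [1]. A constant delay in sending $x$ to block $i$ is absorbed into $\tau_i$ by shifting the clock of $y_i$.

*Assumption 1:* The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, the functions $g_i$ are proper, closed, and convex, the matrices $T_i$ are nonzero, and $\Psi^\star\ne\emptyset$.

Define
$$\bar\mu=\max_i\mu_i,\qquad \ell=\Big\|\sum_i\tfrac1{\mu_i}T_i^TT_i\Big\|_2 .$$
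Let $\theta^\star\in(0,\pi/2)$ solve $\sin\theta^\star\tan\theta^\star=\ell/\bar\mu$, and set
$$\tau^\star=\frac{\theta^\star\cot\theta^\star}{\bar\mu}=\frac{\theta^\star\sin\theta^\star}{\ell}.\tag{3}$$

**Theorem 1:** Let Assumption 1 hold, and suppose that one of the following conditions is satisfied.

(a) The delays are measurable and $\bar\tau\le 1/(2(\ell+\bar\mu))$.

(b) We have $\bar\tau<\tau^\star$ and the delays are $\delta$-Lipschitz, where $\delta>0$ is a constant that depends only on $T_i$, $\mu_i$, and $\bar\tau$. Constant delays are included.

Then every history determines a unique solution of (2), and this solution converges to a point of $\Psi^\star$. Moreover, for every $\psi^\star\in\Psi^\star$,
$$\sup_{t\ge0}|\psi(t)-\psi^\star|^2+\int_1^\infty\Big(|\dot\psi|^2+\mathcal L(x,z;y^\star)-\mathcal L^\star\Big)\,dt\;\le\;CR^2.\tag{4}$$
Here $z_i=\mathbf{prox}_{\mu_ig_i}(T_ix+\mu_iy_i)$, $R=\max_{[-\bar\tau,0]}|\psi-\psi^\star|$, and $C$ depends only on $T_i$, $\mu_i$, and $\bar\tau$. In particular, the set of equilibria is globally asymptotically stable.

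**Theorem 2:** Fix nonzero matrices $T_i$ and parameters $\mu_i>0$. There are constant delays and a problem satisfying the hypotheses of [1, Thm. 1] for which (2) has a nonconstant periodic solution. The delays can be chosen so that
$$\max_i\tau_i<\min\Big\{\frac1{\bar\mu},\frac{\pi}{2\ell}\Big\}\le\min\Big\{\sqrt3\,\tau^\star,\ \frac{2+\pi}{2(\ell+\bar\mu)}\Big\}.$$
If all $\mu_i$ are equal, they can be chosen as $\tau_i=\tau^\star$.

*Remark 1:* Let $\bar x,\bar z$ be the averages of $x,z$ over $[1,t]$. Since $T_ix-z_i=\dot y_i$, estimate (4) and Jensen's inequality give
$$|T_i\bar x-\bar z_i|=O(1/t),\qquad \Big|f(\bar x)+\sum_ig_i(\bar z_i)-\mathcal L^\star\Big|=O(1/t).$$

### B. A dissipation identity and measurable delays

Below, $c$ and $C$ denote positive constants that depend only on $T_i$, $\mu_i$, and $\bar\tau$. We move $\psi^\star$ to the origin and replace $f$ and $g_i$ by
$$F(x)=f(x^\star+x)-f(x^\star)-\langle\nabla f(x^\star),x\rangle,$$
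$$G_i(z)=g_i(T_ix^\star+z)-g_i(T_ix^\star)-\langle y_i^\star,z\rangle .$$
These functions are nonnegative and vanish at zero, and $\mathcal L(x,z;y^\star)-\mathcal L^\star$ becomes $F(x)+\sum_iG_i(z_i)$. Dynamics (2) are the case $d=0$, $e=0$ of
$$\begin{aligned}
\dot x&=-\nabla F(x)-\sum_iT_i^Tv_i+d, & v_i(t)&=w_i(t-\tau_i(t)),\\
\dot y_i&=\mu_i(w_i-y_i), & w_i&=\nabla M_{\mu_iG_i}(T_ix+\mu_iy_i+e_i),
\end{aligned}\tag{5}$$
with inputs $d\in L^2$ and $e\in H^1$. Put $z_i=T_ix-\dot y_i+e_i$ and $\zeta=(\dot x,\dot w)$. Then
$$w_i\in\partial G_i(z_i),\qquad |\dot w_i|\le\tfrac1{\mu_i}|T_i\dot x+\dot e_i|+|\dot y_i|.\tag{6}$$

The gradient $\nabla F$ is continuous and monotone. Hence $\dot x=-\nabla F(x)+\xi$ has a unique global solution for each locally integrable $\xi$, and two solutions with the same initial value differ by at most $\int|\xi_1-\xi_2|$. The other terms of (5) are globally Lipschitz, so Picard iteration gives a unique global solution.

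For (2), Gronwall's inequality gives $|\psi|+|w|\le CR$ on every fixed bounded time interval. With $\xi=-\sum_iT_i^Tv_i$, we also have
$$\tfrac{d}{dt}\tfrac12|x|^2\le-F(x)+\langle \xi,x\rangle,\qquad \tfrac{d}{dt}\big(tF(x)\big)\le F(x)+\tfrac t2\big(|\xi|^2-|\dot x|^2\big).$$
Thus, on every fixed compact interval $I\subset(0,\infty)$,
$$\sup_IF(x)+\int_I|\zeta|^2\le CR^2,\tag{7}$$
where $C$ may also depend on the interval.

Define
$$V=\tfrac12|\psi|^2,\qquad P=F(x)+\sum_i\Big(G_i(z_i)+\tfrac{\mu_i}2\big(|w_i|^2-|y_i|^2\big)\Big),$$
$$\Delta(t)=\langle x,\nabla F(x)\rangle+\sum_i\big(G_i(z_i)+G_i^*(v_i)\big).$$
Since $G_i(0)=0$, we have $G_i^*\ge0$, and therefore $\Delta\ge F(x)+\sum_iG_i(z_i)\ge0$. For $a\ge0$ and a delay vector $\sigma$, let
$$\begin{aligned}
q_\sigma(t)={}&a|\dot x|^2+\sum_i\big(\tfrac1{\mu_i}-a\big)|\dot y_i|^2\\
&-\sum_i\int_0^{\sigma_i}\big\langle T_i(x(t)-x(t-h))+\dot y_i(t-h)+aT_i\dot x(t),\,\dot w_i(t-h)\big\rangle\,dh .
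\end{aligned}$$
We write $q(t)=q_{\tau(t)}(t)$.

**Lemma 1:** Along a solution of (5), for almost every $t$ such that $x$ and $w$ are of class $H^1$ on $[t-\bar\tau,t]$,
$$\begin{aligned}\tfrac d{dt}(V+aP)={}&-\Delta-q+\langle d,x+a\dot x\rangle\\&+\sum_i\Big(\langle w_i,e_i+a\dot e_i\rangle-\int_{t-\tau_i(t)}^t\langle e_i,\dot w_i\rangle\Big).\end{aligned}\tag{8}$$

*Proof:* Differentiating $G_i(z_i)=M_{\mu_iG_i}(z_i+\mu_iw_i)-\mu_i|w_i|^2/2$ gives $\frac d{dt}G_i(z_i)=\langle w_i,\dot z_i\rangle$. Since $G_i(z_i)+G_i^*(w_i)=\langle w_i,z_i\rangle$, it follows that $\frac d{dt}G_i^*(w_i)=\langle z_i,\dot w_i\rangle$. From (5),
$$\dot V=\langle x,d-\nabla F(x)\rangle+\sum_i\Big(\langle T_ix,w_i-v_i\rangle-\langle w_i,z_i-e_i\rangle-\tfrac1{\mu_i}|\dot y_i|^2\Big),$$
$$\dot P=-|\dot x|^2+\langle d,\dot x\rangle+\sum_i\Big(\langle T_i\dot x,w_i-v_i\rangle+|\dot y_i|^2+\langle w_i,\dot e_i\rangle\Big).$$
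Because $w_i-v_i=\int_0^{\tau_i(t)}\dot w_i(t-h)\,dh$, we have
$$\langle T_ix,w_i-v_i\rangle=G_i^*(w_i)-G_i^*(v_i)+\int_0^{\tau_i(t)}\langle T_ix(t)-z_i(t-h),\dot w_i(t-h)\rangle\,dh .$$
Substituting this expression and the definition of $z_i$ yields (8). ∎

**Lemma 2:** If a solution of (2) with measurable delays satisfies $\int_1^\infty|\zeta|^2\le CR^2$, then (4) holds and the solution converges to a point of $\Psi^\star$.

*Proof:* The equation $\ddot y_i=\mu_i(\dot w_i-\dot y_i)$ gives $\int_1^\infty|\dot y|^2\le CR^2$. Take $a=0$ in (8). By the Cauchy-Schwarz inequality, $\int_{1+\bar\tau}^\infty|q|\le CR^2$. Hence $\dot V=-\Delta-q$, together with the bounds on the initial interval, gives (4) and shows that $V(t)$ has a limit. The signal $\zeta$ does not depend on the choice of $\psi^\star$, so $|\psi(t)-\psi^\star|$ has a limit for every $\psi^\star\in\Psi^\star$.

The trajectory is bounded, and thus Lipschitz for $t\ge0$. Since $w_i-v_i$ is square integrable, so is $\nabla\mathcal L_\mu(\psi(t))$. This function is uniformly continuous, so it tends to zero. Any cluster point of $\psi$ therefore belongs to $\Psi^\star$. The distance to that point has a limit, which must be zero. ∎

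*Proof of Theorem 1(a):* By enlarging $\bar\tau$ and extending the history by a constant, we may assume that $\lambda=\ell\bar\tau$ and $\kappa=\bar\mu\bar\tau$ satisfy $\lambda+\kappa=1/2$. Take $a=\bar\tau$. For $t_f>1+\bar\tau$, set
$$X^2=\bar\tau\int_1^{t_f}|\dot x|^2,\quad Y^2=\sum_i\tfrac1{\mu_i}\int_1^{t_f}|\dot y_i|^2,\quad W^2=\bar\tau^2\sum_i\mu_i\int_1^{t_f}|\dot w_i|^2 .$$
By (6), $W\le\sqrt\lambda X+\kappa Y$. Bound the integrand in the last term of $q$ by its absolute value, and extend the integral to $h\in[0,\bar\tau]$. The Cauchy-Schwarz inequality and (7) then give
$$\begin{aligned}\int_{1+\bar\tau}^{t_f}q&\ge X^2+(1-\kappa)Y^2-\big(\tfrac32\sqrt\lambda X+Y\big)W-CR^2\\
&\ge\big(1-\tfrac32\lambda\big)X^2+2\lambda Y^2-\sqrt\lambda\big(1+\tfrac32\kappa\big)XY-CR^2 .\end{aligned}$$
This quadratic form is positive definite, because $8(1-\frac32\lambda)=2+12\kappa>(1+\frac32\kappa)^2$.

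Furthermore, $V+aP\ge(1-\kappa)V\ge0$, and $V+aP\le CR^2$ at $t=1+\bar\tau$. Integrating (8) gives $X^2+Y^2\le CR^2$, uniformly in $t_f$. By (6), Lemma 2 applies. ∎

### C. Multipliers for the threshold $\tau^\star$

Consider the substitution $t\to\bar\mu t$, $T_i\to T_i/\bar\mu$, $\mu_i\to\mu_i/\bar\mu$, $f\to f/\bar\mu$, and $g_i\to g_i(\bar\mu\,\cdot)/\bar\mu$. It preserves the form of (2) and maps $\ell$ to $\ell/\bar\mu$. In this subsection and the next we therefore take $\bar\mu=1$. We may also assume $0<\bar\tau<\tau^\star$.

Define $\theta_c\in(0,\pi/2)$ by $\theta_c\cot\theta_c=\bar\tau$, and set $\omega_c=\tan\theta_c$. Then $\theta_c>\theta^\star$, so
$$\bar\tau\omega_c=\theta_c,\qquad \ell_c:=\omega_c\sin\theta_c>\ell .$$
For $k_1,k_2>0$, let $k_0=\bar\tau/2+k_1+k_2$. For $\omega>0$, write $u=\omega^2$, $\theta=\arctan\omega$, and $p_l=\arctan(k_l\omega)$ for $l=0,1,2$. Define
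$$\alpha=2p_1-p_0,\qquad\gamma=\theta-p_0+2p_2,$$
$$E=\tfrac12(\alpha+\gamma+\bar\tau\omega-\theta)=\tfrac12\bar\tau\omega+p_1+p_2-p_0 .$$
The derivative
$$E'=\frac{\bar\tau}2\Big(1-\frac1{1+k_0^2u}\Big)+\sum_{l=1}^2k_l\Big(\frac1{1+k_l^2u}-\frac1{1+k_0^2u}\Big)$$
is positive. Thus $E$ increases from $0$ to $\infty$, and $E=O(\omega^3)$ at zero.

**Lemma 3:** There are $k_1>k_2>0$, with $k_2<1$, such that $a:=2k_1-k_0>0$ and $b:=1-k_0+2k_2>0$, and such that for all $\omega>0$ we have $\alpha,\gamma\in(0,\pi)$ and
$$\ell_c\sin^2\big(\min\{E,\pi/2\}\big)\le S:=\omega\sin\theta\,\sin\alpha\,\sin\gamma .\tag{9}$$

*Proof:* **Choice of parameters.** For $\eta\in[0,\theta_c/2]$, set
$$k_1=\frac{\tan(\eta+\theta_c/2)}{\omega_c},\qquad k_2=\frac{\tan\eta}{\omega_c}.$$
Then $k_2<\min\{k_1,1\}$, and $\alpha=\gamma=E$ at $\omega_c$. The difference $\tan(\eta+\theta_c/2)-\tan\eta$ increases with $\eta$, so
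$$\omega_ca=\tan(\eta+\tfrac{\theta_c}2)-\tan\eta-\tfrac{\theta_c}2>0,$$
$$\omega_cb=\tan\theta_c-\tfrac{\theta_c}2-\tan(\eta+\tfrac{\theta_c}2)+\tan\eta\ge\tan\tfrac{\theta_c}2-\tfrac{\theta_c}2>0 .$$
We choose $\eta$ so that $\alpha(\omega_c)=\alpha_c$, where $\alpha_c\in(0,\pi/2)$ is defined by
$$\tan\alpha_c=\frac{\theta_c-\sin\theta_c\cos\theta_c}{1+\cos^2\theta_c}.\tag{10}$$

To see that this is possible, put $u_c=\omega_c^2$. The bound $\theta_c\ge3\omega_c/(3+u_c)$, which follows by differentiation, and the bound $\theta_c\ge\sin\theta_c$ give
$$(\omega_c-\theta_c)(3+u_c)\le\omega_c^3\le\omega_c\theta_c^2(1+u_c).$$
Consequently,
$$\tan(\theta_c-\alpha_c)=\frac{\omega_c(3+u_c)-\theta_c(1+u_c)}{2+\omega_c\theta_c(1+u_c)}\le\theta_c .$$
At $\eta=0$ we thus have
$$\alpha(\omega_c)=\theta_c-\arctan\big(\tfrac{\theta_c}2+\tan\tfrac{\theta_c}2\big)<\theta_c-\arctan\theta_c\le\alpha_c.$$
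At $\eta=\theta_c/2$, the inequality $\frac{\theta_c}2+\tan\frac{\theta_c}2\le\tan\theta_c$ and concavity of $\arctan$ give
$$\alpha(\omega_c)\ge2\theta_c-\arctan(2\tan\theta_c)\ge\theta_c-\sin\theta_c\cos\theta_c>\alpha_c .$$
By continuity, a suitable $\eta\in(0,\theta_c/2)$ exists.

**Monotonicity of $S$.** Let $\rho=\sqrt{1+k_0^2u}$ and
$$A(u)=a+k_0k_1^2u,\qquad B(u)=b+k_2\big(2k_0+(k_0-1)k_2\big)u .$$
Both polynomials have positive coefficients. Taking imaginary parts of $(1-jk_0\omega)(1+jk_1\omega)^2$ and $(1+j\omega)(1-jk_0\omega)(1+jk_2\omega)^2$ gives
$$\omega\rho\sin\alpha=u\,\frac{A(u)}{1+k_1^2u},\qquad \rho\sin\theta\sin\gamma=\frac u{1+u}\,\frac{B(u)}{1+k_2^2u}.\tag{11}$$
By continuity, $\alpha,\gamma\in(0,\pi)$. The quotients $A/(1+k_1^2u)$ and $B/(1+k_2^2u)$ increase with $u$, since
$$A'-k_1^2a=2k_1^2(k_0-k_1)>0,\qquad B'-k_2^2b=2k_2(k_0-k_2)(1+k_2)>0 .$$
The factors $u/\rho^2$ and $u/(1+u)$ also increase. Hence $S$ is increasing, and it suffices to prove (9) where $E\le\pi/2$.

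**Factorization.** The function $\Phi=\sin E\prod_{l=0}^2(1+k_l^2u)^{1/2}$ is odd and entire in $\omega$:
$$\Phi=\big(k_0k_1k_2\omega^3-\tfrac{\bar\tau\omega}2\big)\cos\tfrac{\bar\tau\omega}2+\big(1+(k_0k_1+k_0k_2-k_1k_2)\omega^2\big)\sin\tfrac{\bar\tau\omega}2 .$$
For a large integer $N$, consider the square $|\mathrm{Re}\,\omega|,|\mathrm{Im}\,\omega|\le2\pi N/\bar\tau$. On its boundary, $\tan(\bar\tau\omega/2)$ is bounded uniformly in $N$. By Rouché's theorem, $\Phi$ has as many zeros in the square as $\omega^3\cos(\bar\tau\omega/2)$, namely $2N+3$.

The triple zero at the origin and the points $\pm\omega$ with $E(\omega)=\pi,\dots,N\pi$ account for all of them. Hadamard's factorization theorem therefore shows that $\Phi$ is a constant multiple of $\omega^3\prod_{l\ge1}(1-u/u_l)$, where $E(\sqrt{u_l})=l\pi$. By (11),
$$H(u):=\frac{\sin^2E}S=\text{const}\cdot\frac{u(1+u)\prod_l(1-u/u_l)^2}{(u+u_\alpha)(u+u_\gamma)},$$
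where $-u_\alpha<0$ and $-u_\gamma<0$ are the roots of $A$ and $B$.

**Location of the maximum.** On $(0,u_1)$,
$$\frac{d\log H}{du}=\int_0^\infty\frac{n(t)\,dt}{(u+t)^2}-\sum_l\frac2{u_l-u},\qquad n=1+\mathbf 1_{t>1}-\mathbf 1_{t>u_\alpha}-\mathbf 1_{t>u_\gamma}.$$
Let $t_0=\max\{u_\alpha,u_\gamma\}$. Then $n\ge0$ for $t<t_0$ and $n\le0$ for $t>t_0$. The ratio $(u+t_0)/(u+t)$ decreases in $u$ for $t<t_0$ and increases for $t>t_0$. It follows that $(u+t_0)^2\,d\log H/du$ is strictly decreasing. Any critical point of $H$ in $(0,u_1)$ is thus its maximizer on that interval.

At $\omega_c$ we have $\alpha=\gamma=E=\alpha_c$ and $2E'-\alpha'-\gamma'=\bar\tau-\cos^2\theta_c$. By (10),
$$\omega_c\frac{d\log H}{d\omega}=(\theta_c-\sin\theta_c\cos\theta_c)\cot\alpha_c-(1+\cos^2\theta_c)=0 .$$
Hence $H\le H(u_c)=1/\ell_c$ on $(0,u_1)$, which proves (9). ∎

From now on, $k_0,k_1,k_2,a,b$ are those of Lemma 3. We identify a transfer function in $s$ with the Fourier multiplier obtained at $s=j\omega$. For the function $F$ we use
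$$\Pi_0(s)=\frac{(1-k_0s)(1+k_1s)}{1-k_1s}=1+as-s^2K(s),\qquad K(s)=\frac{2k_1(k_0-k_1)}{1-k_1s}.$$
Its frequency response is $\rho e^{j\alpha}$. The identity
$$\int_0^\infty(1-e^{-sh}-sh)\,\frac{e^{-h/k}}k\,dh=\frac{ks}{1+ks}-ks=-\frac{k^2s^2}{1+ks}\tag{12}$$
holds for $k>0$. Applied with $-s$ in place of $s$, it shows that $-s^2K$ is a nonnegative mixture of the functions $1-e^{-sh}-sh$.

Let $\phi_i(s)=\mu_is/(s+\mu_i)$, so that $\dot y_i=\phi_iw_i$. We next construct one multiplier for each block.

**Lemma 4:** For each $i$ and each $\sigma_i\in[0,\bar\tau]$, there is a multiplier
$$\Pi_i(s)=1+(a+\sigma_i)s+\int_{\mathbb R}(1-e^{-sh}-sh)\,\nu_i(h)\,dh,\qquad 0\le\nu_i(h)\le Ce^{-|h|/k_0},\tag{13}$$
with $\nu_i$ depending continuously on $\sigma_i$, such that for all $\omega>0$,
$$\mathrm{Re}(\Pi_i\phi_i)\ge\mu_i\rho\sin\theta\sin\gamma,\qquad \ell_c\,|e^{j\omega\sigma_i}\Pi_0-\Pi_i|^2\le4\rho^2S .\tag{14}$$

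*Proof:* Put $D=k_1+\sigma_i/2\in[k_1,k_0-k_2]$. For $m\ge0$, define
$$\Pi_i(s)=(1-k_0s)\,\frac{1+Ds-ms^2}{1-Ds-ms^2},\qquad \vartheta=\arctan\frac{D\omega}{1+mu}.$$
Then $\Pi_i(j\omega)=\rho e^{j(2\vartheta-p_0)}$. With $\theta_i=\arctan(\omega/\mu_i)\ge\theta$, we obtain
$$\mathrm{Re}(\Pi_i\phi_i)=\mu_i\rho\sin\theta_i\sin\gamma_i,\qquad\gamma_i=\theta_i+p_0-2\vartheta,$$
$$|e^{j\omega\sigma_i}\Pi_0-\Pi_i|=2\rho|\sin E_i|,\qquad E_i=(D\omega-\vartheta)-(k_1\omega-p_1).$$

**Choice of $m$.** Since $\gamma$ runs from $0$ to $\pi$, we can fix $\omega_0$ with $\gamma(\omega_0)=\pi/2$. The value $\gamma_i(\omega_0)$ increases strictly with $m$.

At $m=0$, we have $\vartheta\ge p_1$, so $\gamma_i(\omega_0)\le\theta_i-\alpha<\pi/2$. At $m=k_0k_2$, we have $\vartheta\le p_0-p_2$, so $\gamma_i(\omega_0)\ge\pi/2$. Choose the unique $m\in(0,k_0k_2]$ with $\gamma_i(\omega_0)=\pi/2$. It is continuous in $\sigma_i$, and hence bounded away from zero.

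**Representation (13).** Write $1+Ds-ms^2=(1+k_+s)(1-k_-s)$ with $k_\pm>0$. The number $k_+$ increases with $D$ and $m$, and it equals $k_0$ at $(D,m)=(k_0-k_2,k_0k_2)$. Thus $k_1<k_+\le k_0$ and $c\le k_-<k_+$. A partial fraction expansion expresses $\Pi_i$ as $1$, plus a multiple of $s$, plus
$$\frac{2D}{k_++k_-}\Big[\Big(\frac{k_0}{k_+}-1\Big)\frac{-k_+s}{1-k_+s}+\Big(\frac{k_0}{k_-}+1\Big)\frac{k_-s}{1+k_-s}\Big].$$
Both coefficients are nonnegative and bounded. Since $\Pi_i'(0)=2D-k_0=a+\sigma_i$, identity (12) gives (13).

**Second inequality in (14).** The function $E_i$ is nondecreasing in $D$ and in $m$. It vanishes at $(D,m)=(k_1,0)$ and equals $E$ at $(k_0-k_2,k_0k_2)$. Hence $0\le E_i\le E$, and (9) applies.

**First inequality in (14).** It suffices to show that $\sin\gamma_i\ge\sin\gamma$. The sign of $\cos\gamma_i$ is that of
$$(\mu_i-k_0u)\big((1+mu)^2-D^2u\big)+2D(1+\mu_ik_0)\,u(1+mu).$$
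This cubic in $u$ has a positive constant coefficient and a negative leading coefficient. Its linear coefficient, $(2D-k_0)+\mu_iD(2k_0-D)+2\mu_im$, is positive. By Descartes' rule of signs, it has exactly one positive root. Since $\gamma_i$ runs from $0$ to $\pi$, we have $\gamma_i<\pi/2$ for $\omega<\omega_0$ and $\gamma_i>\pi/2$ for $\omega>\omega_0$.

Next,
$$\frac{1+k_2^2u}{\omega}\,(\gamma_i-\gamma)=\Big(\int_1^{1/\mu_i}+\;2\int_{k_+}^{k_0}+\;2\int_{k_2}^{k_-}\Big)\frac{1+k_2^2u}{1+k^2u}\,dk .$$
The integrand decreases in $u$ for $k>k_2$ and increases for $k<k_2$. Each of the three oriented integrals is therefore nonincreasing in $u$. Their sum vanishes at $\omega_0$. Thus $0<\gamma\le\gamma_i<\pi/2$ for $\omega<\omega_0$, and $\pi/2<\gamma_i\le\gamma<\pi$ for $\omega>\omega_0$. In both cases, $\sin\gamma_i\ge\sin\gamma$. ∎

These multipliers give a coercive quadratic form. Take arbitrary $x,w\in H^1$ and a constant vector $\sigma\in[0,\bar\tau]^r$. Set
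$$\dot y_i=\phi_iw_i,\qquad z_i^\circ=T_ix-\dot y_i,\qquad \xi^\circ=-\dot x-\sum_iT_i^Tw_i(\cdot-\sigma_i).$$
We claim that
$$Q_\sigma:=-(\xi^\circ,\Pi_0x)-\sum_i(w_i,\Pi_iz_i^\circ)\;\ge\;c\big(\|\dot x\|^2+\|\dot y\|^2\big).\tag{15}$$

Indeed, by Plancherel's theorem, the integrand of $Q_\sigma$ at frequency $\omega>0$ is
$$a_0|\hat x|^2+\sum_ia_i|\hat w_i|^2+\sum_i\mathrm{Re}\big[\hat w_i^*(e^{j\omega\sigma_i}\Pi_0-\Pi_i)T_i\hat x\big],$$
where $a_0=\omega\rho\sin\alpha$ and $a_i=\mathrm{Re}(\Pi_i\phi_i)$. By (14),
$$|e^{j\omega\sigma_i}\Pi_0-\Pi_i|^2\le\frac{4a_0a_i}{\mu_i\ell_c}.$$
Since $\sum_i|T_i\hat x|^2/\mu_i\le\ell|\hat x|^2$, the absolute value of the last sum is at most $\sqrt{\ell/\ell_c}$ times the sum of the other terms. Finally, (11) and (14) give $a_0\ge au$ and $a_i\ge\mu_ib|\phi_i|^2$. Because $\ell<\ell_c$, inequality (15) follows.

### D. Slowly varying delays

In this subsection, the delays are extended to $t<0$ by constants. All inputs and solutions of (5) vanish for $t\le0$.

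**Lemma 5:** There is $\delta\in(0,1/2]$, depending only on $T_i$, $\mu_i$, and $\bar\tau$, with the following property. If the delays are $\delta$-Lipschitz and a solution of (5) has $x,w\in H^1$, then
$$\int_{\mathbb R}\Delta+c\|\zeta\|^2\le(d,x)+(e,w)+C\big(\|d\|^2+\|e\|_{H^1}^2\big).\tag{16}$$

*Proof:* **A density for $Q_\sigma$.** For arbitrary $x,w\in H^1$, define
$$\mathcal B_{0,\sigma}(t)=\langle\dot x,sK\dot x\rangle-\sum_i\Big(\langle\dot w_i,T_iK\dot x\rangle+\int_0^{\sigma_i}\langle\dot w_i(t-h),T_i(sK\dot x)(t)\rangle\,dh\Big),$$
$$\mathcal B_{i,\sigma}(t)=\int_{\mathbb R}\nu_i(h)\int_0^h\big\langle w_i(t)-w_i(t-k),\,\dot z_i^\circ(t-k)\big\rangle\,dk\,dh .$$
With $v_i=w_i(\cdot-\sigma_i)$, integration by parts gives
$$-(\xi^\circ,x)-\sum_i(w_i,z_i^\circ)=\sum_i\Big(\tfrac1{\mu_i}\|\dot y_i\|^2-(T_ix,w_i-v_i)\Big),$$
$$-(\xi^\circ,\dot x)-\sum_i(w_i,\dot z_i^\circ)=\|\dot x\|^2-\sum_i\Big(\|\dot y_i\|^2+(T_i\dot x,w_i-v_i)\Big),$$
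and $-(w_i,\dot z_i^\circ)=(z_i^\circ,\dot w_i)$. Therefore
$$\int q_\sigma=-(\xi^\circ,(1+as)x)-\sum_i\big(w_i,(1+(a+\sigma_i)s)z_i^\circ\big).$$
Similarly,
$$\int\mathcal B_{0,\sigma}=(\xi^\circ,-s^2Kx),\qquad \int\mathcal B_{i,\sigma}=\big(w_i,(\Pi_i-1-(a+\sigma_i)s)z_i^\circ\big).$$
Thus, with $c$ from (15), the function
$$J_\sigma[\zeta]=q_\sigma-\sum_{i=0}^r\mathcal B_{i,\sigma}-c\big(|\dot x|^2+|\dot y|^2\big)$$
has a nonnegative integral.

Since $\dot y_i=\frac{\mu_i}{s+\mu_i}\dot w_i$, this function depends only on $\zeta$. More precisely, it is a weighted sum and integral of terms $\langle\mathcal A_1\zeta,\mathcal A_2\zeta\rangle$, where $\mathcal A_1$ and $\mathcal A_2$ are convolutions with finite measures. The total variations and first absolute moments of these measures grow at most polynomially in $h$ and $k$.

The vector $\sigma$ enters only through the weights $\mathbf 1_{[0,\sigma_i]}$ and $\nu_i$, which are dominated by $Ce^{-|h|/k_0}$. In particular, $\int J_\sigma$ is a bounded quadratic form on $L^2$. By density, $\int J_\sigma[\zeta]\ge0$ for all $\zeta\in L^2$.

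**Localization.** Fix a smooth function $\chi$ supported in $[-1,1]$ with $\|\chi\|=1$. Let $N=\delta^{-1/2}$ and $\chi_{t'}(t)=N^{-1/2}\chi((t-t')/N)$. Then
$$\int\chi_{t'}(t)^2\,dt'=1,\qquad\int|\chi_{t'}(t)-\chi_{t'}(t-h)|^2\,dt'\le Ch^2/N^2 .$$
If $\mathcal A$ is convolution with a measure whose first absolute moment is $m_1$, Minkowski's inequality gives
$$\int\|\mathcal A(\chi_{t'}\zeta)-\chi_{t'}\mathcal A\zeta\|^2\,dt'\le Cm_1^2\|\zeta\|^2/N^2 .$$
Integrate the inequality $\int J_{\tau(t')}[\chi_{t'}\zeta]\,dt\ge0$ over $t'$, and apply this bound to each term. We obtain
$$\iint\chi_{t'}(t)^2\,J_{\tau(t')}[\zeta](t)\,dt\,dt'\ge-C\|\zeta\|^2/N .\tag{17}$$

On the support of $\chi_{t'}$, we have $|\tau_i(t)-\tau_i(t')|\le\delta N$. The integrands in $h$ of $q_\sigma$ and $\mathcal B_{0,\sigma}$ are bounded by $Z_1(t)^2+Z_2(t-h)^2$, for functions with $\|Z_1\|+\|Z_2\|\le C\|\zeta\|$. The map $t\mapsto t-\tau_i(t)$ has derivative in $[1/2,3/2]$. Hence, replacing $\tau(t')$ by $\tau(t)$ in these two terms changes the left side of (17) by at most $C\delta N\|\zeta\|^2$.

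**Use of convexity.** Now let $x,w$ be the given solution. Then $\nabla F(x)\in L^2$ by (5), and $0\le F(x)\le\langle x,\nabla F(x)\rangle$ is integrable. For every real $h$,
$$\big(\nabla F(x),\,x-x(\cdot-h)-h\dot x\big)\ge\int\Big(F(x)-F(x(\cdot-h))-h\tfrac d{dt}F(x)\Big)=0 .$$
By (12), $(\nabla F(x),-s^2Kx)\ge0$. The integration by parts that evaluates $\int\mathcal B_{0,\sigma}$ remains valid for time-varying delays, so
$$\int\mathcal B_{0,\tau(t)}(t)\,dt=(\nabla F(x)-d,-s^2Kx)\ge-C\|d\|\|\zeta\| .$$

Next, $z_i=z_i^\circ+e_i$, and for all $t$ and $h$,
$$\begin{aligned}&\int_0^h\langle w_i(t)-w_i(t-k),\dot z_i(t-k)\rangle\,dk\\&\qquad=G_i(z_i(t-h))-G_i(z_i(t))-\langle w_i(t),z_i(t-h)-z_i(t)\rangle\ge0 .\end{aligned}$$
Therefore, for $i\ge1$,
$$\iint\chi_{t'}^2\,\mathcal B_{i,\tau(t')}\ge-C\|\dot e\|\|\zeta\|.$$
Inserting these bounds into (17) gives
$$\int q\ge c\big(\|\dot x\|^2+\|\dot y\|^2\big)-C\sqrt\delta\,\|\zeta\|^2-C\|\zeta\|\big(\|d\|+\|\dot e\|\big).$$
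By (6), $\|\zeta\|\le C(\|\dot x\|+\|\dot y\|+\|\dot e\|)$. For sufficiently small $\delta$, it follows that
$$\int q\ge c\|\zeta\|^2-C\big(\|d\|^2+\|\dot e\|^2\big).$$

Finally, $V+aP$ and its derivative are integrable, so the left side of (8) integrates to zero. Using $(w,\dot e)=-(\dot w,e)$ and Young's inequality, we obtain (16). ∎

Lemma 5 assumes that the solution is square integrable. We remove this assumption by regularization and continuation.

*Proof of Theorem 1(b):* Take $\delta$ from Lemma 5.

**Step 1: regularized systems.** For $\varepsilon>0$, let $\Sigma_\varepsilon$ denote system (5) with $F$ replaced by $F+\varepsilon|\cdot|^2/2$ and $G_i$ replaced by $M_{\varepsilon G_i}$. In this system,
$$w_i\in\partial G_i(T_ix-\dot y_i-\varepsilon w_i+e_i),\qquad \int\Delta\ge\tfrac\varepsilon3\big(\|x\|^2+\|w\|^2\big).$$
Call $\varepsilon$ *good* if $x,w\in H^1$ for all inputs $d\in L^2$ and $e\in H^1$. Fix $\varepsilon_0>0$. By (16), there is a constant $\Lambda=\Lambda(\varepsilon_0)$ such that every good $\varepsilon\ge\varepsilon_0$ satisfies
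$$\|x\|_{H^1}+\|w\|_{H^1}\le\Lambda\big(\|d\|+\|e\|_{H^1}\big).\tag{18}$$

Large values of $\varepsilon$ are good. To see this, let $T$ be the matrix obtained by stacking the $T_i$, and take norms on an arbitrary interval $[0,t]$. We have $\|y_i\|\le\|w_i\|$, $\|v\|\le\sqrt2\|w\|$, and
$$(\mu_i+\varepsilon)|w_i|\le|T_ix+\mu_iy_i+e_i|.$$
Hence $\varepsilon\|w\|\le\|T\|_2\|x\|+\|e\|$. Multiplying the $x$-equation by $x$ and by $\dot x$ gives
$$\max\{\varepsilon\|x\|,\|\dot x\|\}\le\sqrt2\,\|T\|_2\|w\|+\|d\| .$$
For $\varepsilon\ge2\|T\|_2$, these inequalities and (6) bound the $H^1$ norms of $x$ and $w$ uniformly in $t$.

Now let $\varepsilon\ge\varepsilon_0$ be good, and let $\varepsilon'\ge\varepsilon_0$ satisfy $|\varepsilon-\varepsilon'|\le1/(4\Lambda)$. A solution of $\Sigma_{\varepsilon'}$ also solves $\Sigma_\varepsilon$, with inputs $d+(\varepsilon-\varepsilon')x$ and $e+(\varepsilon-\varepsilon')w$.

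Fix $t>0$. In these inputs, replace $x$ and $w$ after time $t$ by their reflections about $t$. The new inputs lie in $L^2$ and $H^1$, respectively, and the solution on $[0,t]$ is unchanged. For $N_t=\|x\|_{H^1(0,t)}+\|w\|_{H^1(0,t)}$, inequality (18) gives
$$N_t\le\Lambda\big(\|d\|+\|e\|_{H^1}\big)+\tfrac{\sqrt2}4N_t .$$
Thus $N_t$ is bounded and $\varepsilon'$ is good. Since the admissible step length is fixed and $\varepsilon_0$ is arbitrary, every $\varepsilon>0$ is good.

**Step 2: removal of the regularization.** We have $|x(t)|\le\sqrt t\,\|\dot x\|$ and $|w(t)|\le\sqrt t\,\|\dot w\|$. Hence (16) gives, with $C$ independent of $\varepsilon$,
$$\|\zeta\|\le C\Big(\|d\|+\|e\|_{H^1}+\int_0^\infty\sqrt t\,(|d|+|e|)\,dt\Big).\tag{19}$$
As $\varepsilon\to0$, the solution of $\Sigma_\varepsilon$ converges to that of (5) uniformly on bounded intervals. This follows from Gronwall's inequality and the bound
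$$|\nabla M_{(\mu+\varepsilon)G_i}(v)-\nabla M_{\mu G_i}(v)|\le\varepsilon|v|/\mu^2.$$
By weak lower semicontinuity of the norm, (19) also holds for (5).

**Step 3: initial conditions.** Let $(x,y)$ solve (2), in coordinates centered at $\psi^\star$. By (7), there is $t_1\in[1,2]$ with $|\nabla F(x(t_1))|\le CR$. Put $\varphi(t)=\max\{t-t_1+1,0\}$. For $t\le t_1$, define
$$\tilde x(t)=\mathbf{prox}_F\big(\varphi(t)\,[x(t_1)+\nabla F(x(t_1))]\big),\qquad \tilde u_i(t)=\varphi(t)\,[T_ix(t_1)+\mu_iy_i(t_1)].$$
For $t\ge t_1$, set $\tilde x=x$ and $\tilde u_i=T_ix+\mu_iy_i$. Let $\tilde w_i=\nabla M_{\mu_iG_i}(\tilde u_i)$, and let $\tilde y_i$ solve $\dot{\tilde y}_i=\mu_i(\tilde w_i-\tilde y_i)$ with zero past. These signals solve (5) with inputs
$$d=\dot{\tilde x}+\nabla F(\tilde x)+\sum_iT_i^T\tilde w_i(t-\tau_i(t)),\qquad e_i=\tilde u_i-T_i\tilde x-\mu_i\tilde y_i .$$

The input $d$ is bounded by $CR$ and vanishes outside $[0,t_1+\bar\tau]$. The input $e_i$ is $CR$-Lipschitz on $[0,t_1]$. For $t\ge t_1$, it equals $\mu_i(y_i-\tilde y_i)$ and satisfies $\dot e_i=-\mu_ie_i$. The right side of (19) is therefore at most $CR$.

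Since $(\tilde x,\tilde w)=(x,w)$ for $t\ge t_1$, estimates (19) and (7) give $\int_1^\infty|\zeta|^2\le CR^2$. Lemma 2 completes the proof. ∎

### E. Sharpness of the delay bounds

*Proof of Theorem 2:* Let $f$ be half the squared distance to the unit ball, and let $g_i=|\cdot|$. The gradient of $f$ is Lipschitz, and the solution set and all subdifferentials are nonempty and compact. Near the origin, (2) is linear:
$$\dot y_i=T_ix,\qquad\dot x(t)=-\sum_iT_i^T\big(y_i+\tfrac1{\mu_i}T_ix\big)(t-\tau_i).$$
It has a solution with $x(t)=\mathrm{Re}(e^{j\omega t}x_0)$ whenever
$$\omega^2x_0=\sum_ie^{-j\omega\tau_i}(1+j\omega/\mu_i)\,T_i^TT_ix_0.\tag{20}$$
By continuity, there is $\omega>0$ such that
$$\omega^2=\Big\|\sum_i\sqrt{1+\omega^2/\mu_i^2}\;T_i^TT_i\Big\|_2 .$$
Choose $\tau_i=\arctan(\omega/\mu_i)/\omega$, and let $x_0$ be a leading eigenvector of this symmetric matrix. Then (20) holds. For small $|x_0|$, the resulting periodic solution remains in the region where (2) is linear.

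Since $\omega^2\ge\omega\ell$, all these delays are smaller than $\pi/(2\ell)$. If the $\mu_i$ are equal, then $\omega=\bar\mu\tan\theta^\star$, and so $\tau_i=\tau^\star$.

Alternatively, apply the same construction to a single block with $\mu_i=\bar\mu$, and set the other regularizers, dual variables, and delays to zero. The required delay is then $\arctan(\omega/\bar\mu)/\omega<1/\bar\mu$.

It remains to compare the bounds. By (3),
$$\tau^\star\ge\frac{\pi}{3\sqrt3\,\bar\mu}\quad\text{if }\theta^\star\le\frac\pi3,\qquad\tau^\star\ge\frac{\pi}{2\sqrt3\,\ell}\quad\text{if }\theta^\star\ge\frac\pi3 .$$
Hence $\min\{1/\bar\mu,\pi/(2\ell)\}\le\sqrt3\,\tau^\star$. This minimum is also at most $(1+\pi/2)/(\ell+\bar\mu)$. ∎

## IV. Concluding Remarks

We have shown that multi-block PAL dynamics converge under heterogeneous time-varying delays for every convex problem with a saddle point. The admissible delays depend only on the coupling matrices and the penalty parameters. For equal parameters and constant or sufficiently slowly varying delays, the margin $\tau^\star$ is exact.

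For unequal parameters, and for arbitrary measurable delays, we have determined the margin only up to the factors $\sqrt3$ and $2+\pi$, respectively. The admissible rate of variation $\delta$ in Theorem 1(b) has not been optimized. Time-varying delays in the transmission of $x$ to the blocks are not covered by our analysis.
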